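# Coordinate Ascent Algorithms for Submodular Maximization in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a monotone DR-submodular function can be maximized under packing constraints, to within a factor $1-1/e-\epsilon$, in time linear in the size of the constraint matrix. The algorithm is a deterministic coordinate method. It takes $O(N/\epsilon^2)$ operations and partial derivative evaluations, where $N$ is the number of nonzero entries. The bound contains no logarithm, width, or smoothness constant. For linear objectives the same algorithm is a linear-time approximation scheme for packing and covering linear programs, to our knowledge the first. Over an arbitrary compact convex set we show that $O(n/\epsilon)$ partial derivatives suffice in dimension $n$. In contrast, full-gradient methods need $\Omega(\log n/\log\log n)$ gradients for any constant ratio. For weakly DR-submodular functions with parameter $\gamma$, both algorithms attain the ratio $1-e^{-\gamma}-\epsilon$ in expectation.

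## 1. Introduction

Continuous functions with diminishing returns model budget allocation, influence, and coverage. They also include the multilinear extensions of submodular set functions [1, 2]. In large instances even one gradient is expensive, so the natural goal is a total cost of a constant number of passes over the variables and constraints.

The attainable approximation ratios are well understood. Continuous greedy achieves $1-1/e$ for monotone DR-submodular functions, and this is best possible in polynomial time unless RP = NP [1, 2]. For weakly DR-submodular functions, projected gradient ascent achieves $\gamma^2/(1+\gamma^2)$ [3], and a boosted variant achieves $1-e^{-\gamma}$ [4]. The iteration bounds in [1, 3, 4] depend on a smoothness constant.

For $m$ packing constraints, Chekuri and Quanrud [5] and Ene, Nguyen, and Vladu [6] gave algorithms with polylogarithmically many rounds. The latter uses $O(\epsilon^{-2}\log(n/\epsilon)\log m)$ rounds, each with a full gradient and a pass over the matrix. For set functions, a linear number of evaluations is known for partition matroids [7], and a nearly linear number for general matroids [8].

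Logarithmic factors persist even when the objective is linear. For a packing linear program with $N$ nonzeros, Young [9] obtains time $O(N\log m/\epsilon^2)$. The randomized algorithms of Koufogiannakis and Young [10] and of Allen-Zhu and Orecchia [11] take time $O(N+(n+m)\log N/\epsilon^2)$ and $O(N\log N\log(1/\epsilon)/\epsilon)$, respectively. See [12] for recent bounds on matrix–vector products. None of these time bounds is linear on sparse instances, although linear time is known for special problems such as matching [13].

Coordinate methods are a standard way to make iterations cheap [14]. Li et al. [15] brought them to submodular maximization. Their algorithm updates each coordinate with a fixed probability, at least $p_{\min}$, and they state the ratios $p_{\min}/2$ and $p_{\min}\gamma^2/(1+\gamma^2)$. Their feasible set is a product of intervals, on which a monotone function is maximized at the top corner. This leaves the motivating question open: when the constraints couple the variables, can a coordinate method keep the best ratio and do less total work than a gradient method? We answer it as follows.

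(i) Over any compact convex set, $O(n/\epsilon)$ partial derivatives suffice for the ratio $1-e^{-\gamma}-\epsilon$.

(ii) Under packing constraints, the entire computation takes $O(N/\epsilon^2)$ time. This is our main result. It also solves packing and covering linear programs to relative error $\epsilon$ in the same time.

(iii) Full-gradient methods need a number of partial derivatives that is superlinear in $n$, even on the simplex.

Several ingredients are borrowed. We use continuous greedy [2], stale marginal values [16], and derivatives evaluated ahead of the iterate [6]. Coupled weights on rows and columns appear in [10, 17], and delayed processing of small entries appears in [9]. Inverse-square weights are familiar from bandits [18] and sparsification [19]. The new point is to scale these weights by the numbers of nonzeros in rows and columns. One potential then bounds both the error and the work.

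Section 2 gives definitions, Section 3 the algorithms, and Section 4 the results. Section 5 contains the proofs, and Section 6 concludes.

## 2. Mathematical Background

Let $\mathcal X=\prod_{i=1}^n[0,b_i]$, and let $F:\mathcal X\to\mathbb R_+$ be continuously differentiable. Vector inequalities and the maximum $\vee$ are coordinatewise. We write $s_+=\max\{s,0\}$, and $e_i$ is the $i$th unit vector.

The function $F$ is *monotone and weakly DR-submodular with parameter* $\gamma\in(0,1]$ if
$$\nabla F(x)\ge\gamma\nabla F(y)\ge 0\qquad\text{whenever }x\le y. \tag{1}$$
When $\gamma=1$ it is *monotone DR-submodular*. Adding a nonnegative linear function preserves (1).

Running times refer to the real RAM, with one partial derivative counted as one operation. On integers of $O(\log(N/\epsilon))$ bits we allow the usual word operations, including finding the highest set bit and rounding a real number in that range.

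## 3. Problem Formulation and Algorithm Design

We consider
$$F^*=\max_{x\in\mathcal K}F(x), \tag{2}$$
and denote a maximizer by $x^*$.

**Assumption 1.** The function $F$ satisfies (1), and $\mathcal K\subseteq\mathcal X$ is nonempty, compact, and convex. Coordinates that vanish on all of $\mathcal K$ have been deleted.

For the running-time results we also assume an explicit description.

**Assumption 2.** We have $\mathcal K=\{x\ge0:Ax\le\mathbf 1\}$. The matrix $A=(a_{ji})\in\mathbb R_+^{m\times n}$ has no zero row or column and is given by its $N$ nonzero entries.

Fix $0<\epsilon\le1/100$. Both algorithms keep an iterate $x$ and a table $w$, initialized to $\nabla F(x)$. These change only through the following operation.

**Step$(i,\delta)$.** Draw $\tau$ uniformly from $[0,1]$, or take $\tau=1$ if $\gamma=1$. Set
$$w_i\leftarrow\min\{w_i,\ \partial_iF(x+\tau\delta e_i),\ \partial_iF(x+\delta e_i)\},\qquad\text{then}\qquad x_i\leftarrow x_i+\delta .$$

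A second vector $y\le x$ grows continuously. Coordinate $i$ takes a step when $y_i$ catches up with $x_i$, or nearly does.

### 3.1. General convex sets

Here $\mathcal K$ is accessed by linear optimization. Lemma 10 below finds a positive vector $u\in\mathcal K$ with
$$\sum_i z_i/u_i\le 2n\qquad\text{for all }z\in\mathcal K. \tag{3}$$
This is an approximately proportionally fair point [20].

**Algorithm 1.** Start with $x=y=\epsilon u$, $w=\nabla F(x)$, and $t=0$. While $t<1-2\epsilon$:

1. Perform Step$(i,\epsilon u_i)$ for each $i$ with $y_i=x_i$.
2. Find $v\in\arg\max_{z\in\mathcal K}\langle w,z\rangle$.
3. Increase $t$, with $dy=v\,dt$, until some $y_i=x_i$ or $t=1-2\epsilon$.

Return $y+\epsilon u$.

### 3.2. Packing constraints

Call the columns $i$ and the rows $j$ of $A$ *nodes*, and let $d_v$ be the number of nonzeros of node $v$. In this setting put $u_i=1/\max_j(a_{ji}d_j)$. Then $u\in\mathcal K$, and
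$$\sum_i z_i/u_i\le\sum_jd_j(Az)_j\le N\qquad\text{for all }z\in\mathcal K. \tag{4}$$

*Initialization.* Set $x=y=\epsilon u$ and $g=\nabla F(x)$. If $g=0$, return $x$. Otherwise set
$$\eta=\epsilon^2\langle g,x\rangle,\qquad \ell_i=\frac{\eta}{Nu_i},\qquad w=g+\ell .$$
All later steps use the objective $\tilde F=F+\langle\ell,\cdot\rangle$. Thus $w\ge\ell>0$ throughout.

*Active entries.* For a nonzero entry, let $\theta_{ji}$ be the largest number $2^k\epsilon u_i$, with $k\ge0$ an integer, that is at most $\epsilon/(a_{ji}d_j)$. The entry is *active* when $x_i>\theta_{ji}$. Put $\bar a_{ji}=a_{ji}$ for active entries and $\bar a_{ji}=0$ otherwise.

*Gaps and weights.* Each node has two nondecreasing counters $D_v$ and $U_v$, initially zero. Its *gap* is
$$G_v=\epsilon-D_v+U_v .$$
The node stores an earlier value $\hat G_v$ of its gap, initially $\epsilon$. Its *weight* is
$$p_v=\psi_v(\hat G_v),\qquad \psi_v(s)=\frac{d_v}{N}\Big(\frac{\epsilon^2}{s^2}-1\Big)_+ . \tag{5}$$
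Let $P_{\rm col}$ and $P_{\rm row}$ be the total weights of the columns and of the rows.

*Visits.* A visit to node $v$ consists of two tests.

- If $|G_v-\hat G_v|\ge\epsilon\hat G_v$, *refresh* the node by setting $\hat G_v\leftarrow G_v$.
- If $v$ is a column $i$ and $x_i-y_i<\epsilon x_i$, perform Step$(i,2\epsilon x_i)$.

**Algorithm 2.** Initialize and visit every node. Three clocks $\lambda,\mu,t$ start at zero. Repeat the first applicable move below until $\lambda=\Lambda:=1-80\epsilon$, and then return $x$.

1. If $P_{\rm col}<1$, advance $\lambda$, with $dD_i=d\lambda$ for every column.
2. If $P_{\rm row}>1$, advance $\mu$, with $dU_j=d\mu$ for every row with $p_j>0$.
3. Otherwise advance $t$, with
$$dy_i=\frac{p_i}{w_i}\,dt,\qquad dD_j=\sum_i\bar a_{ji}\,dy_i,\qquad dU_i=\frac{\mathbf 1[p_i>0]}{w_i}\sum_j\bar a_{ji}p_j\,dt. \tag{6}$$

A move lasts until the next visit. Visits are scheduled so that the following holds at all times.

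**(V)** Since the last visit to a node $v$, each of $D_v$ and $U_v$ has grown by at most $\epsilon\hat G_v$. If $v$ is a column $i$, then $y_i$ has grown by at most $\epsilon x_i$.

Lemma 13 gives such a schedule with constant overhead per visit.

## 4. Main Results

We begin with the number of partial derivatives.

**Theorem 3.** *Under Assumption 1, Algorithm 1 evaluates at most $4n/\epsilon$ partial derivatives and solves $O(n\log n+n/\epsilon)$ linear problems over $\mathcal K$. Its output $\bar x$ is feasible, and*
$$\mathbb E F(\bar x)\ge(1-e^{-\gamma}-3\epsilon)F^* .$$
*For $\gamma=1$ it is deterministic.*

The derivative cost is thus that of $4/\epsilon$ gradients, for every dimension and every feasible set. Our main theorem also accounts for the work spent on the constraints.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 2 runs in worst-case time $O(N/\epsilon^2)$. It evaluates $O\big(\frac n\epsilon\log\frac{N}{n\epsilon}\big)$ partial derivatives. Its output $x$ is feasible, and*
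$$\mathbb E F(x)\ge(1-e^{-\gamma}-87\epsilon)F^* .$$
*For $\gamma=1$ it is deterministic.*

For a linear objective, the row weights certify near-optimality.

**Theorem 5.** *Let $A$ be as in Assumption 2, and let $c\ge0$. In deterministic time $O(N/\epsilon^2)$ one can find $x,\pi\ge0$ with*
$$Ax\le\mathbf 1,\qquad A^\top\pi\ge c,\qquad \langle\mathbf 1,\pi\rangle\le(1+O(\epsilon))\langle c,x\rangle .$$

By weak duality, $x$ and $\pi$ solve the packing program and its covering dual to relative error $O(\epsilon)$. The accelerated bound in [11] remains better when $\epsilon$ is well below $1/\log N$, and the bound in [10] is better for dense matrices.

Noisy derivatives, as considered in [15], can also be handled.

**Corollary 6.** *In the setting of Theorem 4, suppose that a query for $\partial_iF$ returns a conditionally unbiased estimate with variance at most $\sigma_i^2$. Put $\sigma^2=\sum_i\sigma_i^2$ and $R=\max_{z\in\mathcal K}\|z\|_2$. For any integer $b\ge1$, a feasible $x$ with*
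$$\mathbb E F(x)\ge(1-e^{-\gamma}-87\epsilon)F^*-O(R\sigma/\sqrt b)$$
*can be found in time $O(bN/\epsilon^4)$.*

Finally, linear dependence on $n$ is optimal, and full gradients cannot achieve it.

**Theorem 7.** *Fix $\alpha\in(0,1]$ and let $\mathcal K=\{x\ge0:\sum_ix_i\le1\}$. Consider a randomized algorithm with expected ratio at least $\alpha$ on all monotone DR-submodular functions on $[0,1]^n$.*

*(a) If a query returns one partial derivative, at least $\alpha n-1$ queries are needed.*

*(b) If a query returns the value and the full gradient, $\Omega(\log n/\log\log n)$ queries are needed.*

Part (b) adapts the layered construction of Balkanski and Singer [21] to exact gradients. It also applies to methods that compute a constant fraction of the gradient at each query point.

## 5. Performance Analysis

The first two lemmas apply to both algorithms.

**Lemma 8.** *At all times,*
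$$\langle w,x^*\rangle\ge\gamma\,(F^*-F(x)),\qquad \gamma\langle w,x\rangle\le F(x). \tag{7}$$

*Proof.* Each $w_i$ equals $\partial_iF$ at some point below $x$. By (1), $\nabla F\le w/\gamma$ on the segment from $x$ to $x\vee x^*$. Hence
$$F^*\le F(x\vee x^*)\le F(x)+\langle w,x^*\rangle/\gamma .$$

The second inequality holds initially, by integrating (1) from $0$ to $x$. A step increases $F$ by at least $\gamma\delta\,\partial_iF(x+\delta e_i)$. It increases $\langle w,x\rangle$ by at most $\delta\,\partial_iF(x+\delta e_i)$. ∎

**Lemma 9.** *Let $y\le x$ and*
$$B=F(x)-\langle w,x-y\rangle .$$
*A step does not decrease $B$ in conditional expectation.*

*Proof.* Let $w_i'\le w_i$ be the new table entry. The change in $B$ is
$$F(x+\delta e_i)-F(x)-\delta w_i'+(w_i-w_i')(x_i-y_i),$$
which is at least
$$F(x+\delta e_i)-F(x)-\delta\,\partial_iF(x+\tau\delta e_i). \tag{8}$$
For uniform $\tau$, (8) has mean zero. For $\gamma=\tau=1$, it is nonnegative. ∎

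The next lemma uses an iteration in the style of Khachiyan [22].

**Lemma 10.** *A positive $u\in\mathcal K$ satisfying (3) can be found with $O(n\log 2n)$ linear optimizations and no queries to $F$.*

*Proof.* Start from the average of $n$ points of $\mathcal K$, the $i$th of which maximizes coordinate $i$. Then $\sum_i\ln u_i$ is within $n\ln n$ of its maximum on $\mathcal K$.

Find $v\in\mathcal K$ maximizing $S=\sum_iv_i/u_i$, and stop if $S\le2n$. Otherwise replace $u$ by $u+(v-u)/(9S)$. This multiplies $u_i$ by $1+s_i$, where $\sum_is_i\ge1/18$ and $\sum_i|s_i|\le1/6$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, the sum of logarithms grows by at least $1/36$. ∎

*Proof of Theorem 3.* We always have $y\le x\le y+\epsilon u$, where
$$y+\epsilon u=2\epsilon u+\int_0^tv\,dt .$$
This vector lies below a point of $\mathcal K$, and it lies in $\mathcal K$ when $t=1-2\epsilon$. By (3), $\sum_ix_i/(\epsilon u_i)\le2n/\epsilon$. That sum starts at $n$ and grows by one with every step. Both operation counts follow.

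While $y$ moves, (7) and $x-y\le\epsilon u$ give
$$\frac{dB}{dt}=\langle w,v\rangle\ge\gamma\big(F^*-B-\langle w,x-y\rangle\big)\ge\gamma(F^*-B)-\epsilon\langle w,v\rangle .$$
Put $\gamma'=\gamma/(1+\epsilon)$. Then $e^{\gamma't}(F^*-B)$ does not increase between steps. By Lemma 9, it does not increase in expectation at a step. Initially $B\ge0$, and the number of steps is bounded, so
$$\mathbb EF(\bar x)\ge\mathbb EB\ge\big(1-e^{-\gamma'(1-2\epsilon)}\big)F^*\ge(1-e^{-\gamma}-3\epsilon)F^* .\qquad∎$$

To prove Theorem 4, we establish feasibility, count the updates, and then construct the schedule. Lemmas 11 and 12 hold for every finite initial part of a run satisfying (V), and integrals are taken over that part. Define
$$q_v=p_v+\frac{d_v}N=\frac{d_v}N\max\Big\{1,\frac{\epsilon^2}{\hat G_v^2}\Big\}.$$

**Lemma 11.** *Throughout Algorithm 2,*
$$x\in\mathcal K,\qquad(1-3\epsilon)x\le y\le x,\qquad\frac{\epsilon^2}{8N}\le G_v\le2\epsilon,$$
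*and*
$$\sum_v\int q_v\,(dD_v+dU_v)\le15. \tag{9}$$

*Proof.* After a visit to column $i$ we have $\epsilon x_i\le x_i-y_i\le3\epsilon x_i$. Together with (V), this gives the bounds on $y$.

After a visit to $v$ we have $|G_v-\hat G_v|<\epsilon\hat G_v$. By (V), $|G_v-\hat G_v|\le2\epsilon\hat G_v$ at all times, so $G_v>0$. A gap rises only when $\hat G_v<\epsilon$, so $G_v\le2\epsilon$. Using $(1-2\epsilon)^{-2}\le1+5\epsilon$, we obtain
$$|D_v-U_v|\le\epsilon,\qquad|\psi_v(G_v)-p_v|\le5\epsilon q_v. \tag{10}$$

Define the potential
$$\Phi_v=\frac{d_v}N\,\frac{(\epsilon-G_v)_+^2}{G_v}\ge0 .$$
It starts at zero and satisfies $d\Phi_v=\psi_v(G_v)(dD_v-dU_v)$. By (10),
$$0\le\Phi_v\le\int p_v\,(dD_v-dU_v)+5\epsilon\int q_v\,(dD_v+dU_v). \tag{11}$$

By (6), the columns and the rows share the term
$$J:=\sum_i\int p_i\,dU_i=\int\sum_{i,j}\frac{\bar a_{ji}p_ip_j}{w_i}\,dt=\sum_j\int p_j\,dD_j .$$
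The conditions for moves 1 and 2 give
$$\sum_i\int p_i\,dD_i\le\lambda\le1,\qquad M:=\sum_j\int p_j\,dU_j\ge\mu .$$

Let $Q_{\rm col}$ and $Q_{\rm row}$ be the column and row parts of the sum in (9). On each side the numbers $d_v/N$ sum to one. Moreover $D_i=\lambda$ and $U_j\le\mu$. Hence (10) yields
$$Q_{\rm col}\le J+3\lambda+\epsilon\le J+4,\qquad Q_{\rm row}\le J+M+2\mu+\epsilon\le J+3M+1 .$$

Summing (11) over the columns gives
$$0\le\sum_i\Phi_i\le\lambda-J+5\epsilon(J+4).$$
Thus $J\le2$, and then $J\le\lambda+30\epsilon$. Summing over the rows gives
$$0\le\sum_j\Phi_j\le J-M+15\epsilon(M+1).$$
Thus $M\le2$, and then
$$\mu\le M\le\lambda+75\epsilon. \tag{12}$$
It follows that $Q_{\rm col}\le6$ and $Q_{\rm row}\le9$, which proves (9). The same two sums show that $\Phi_v\le2$, and this implies $G_v\ge\epsilon^2/(8N)$.

While an entry is inactive, $a_{ji}y_i\le a_{ji}\theta_{ji}\le\epsilon/d_j$. All later growth of $a_{ji}y_i$ is recorded in $D_j$. By (10) and (12),
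$$(Ay)_j\le\epsilon+D_j\le2\epsilon+\mu\le1-3\epsilon .$$
Therefore $Ax\le\mathbf 1$. ∎

The next lemma shows that (9) also bounds the work. Charge $d_v$ for a refresh of $v$. For a step in column $i$, charge one plus the number of entries of that column active after the step.

**Lemma 12.** *The total charge is $O(N/\epsilon^2)$. The number of steps is at most $\frac n\epsilon\ln\frac N{n\epsilon}$.*

*Proof.* Before each refresh of $v$, the sum $D_v+U_v$ must grow by at least $\epsilon\hat G_v$ while $\hat G_v$ is unchanged. The number of refreshes is therefore at most
$$T_v:=\int\frac{dD_v+dU_v}{\epsilon\hat G_v}.$$
Since $s\le\max\{1,s^2\}$, we have $d_v/(\epsilon\hat G_v)\le Nq_v/\epsilon^2$. By (9),
$$\sum_vd_vT_v\le15N/\epsilon^2. \tag{13}$$

Let $k_i$ be the number of steps in column $i$, and put $r_i=x_i/(\epsilon u_i)=(1+2\epsilon)^{k_i}$. By (4),
$$k_i\le\epsilon^{-1}\ln r_i,\qquad\sum_ir_i\le N/\epsilon. \tag{14}$$
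Jensen's inequality gives the stated number of steps, which is at most $N/\epsilon^2$.

Finally, $\theta_{ji}>\epsilon/(2a_{ji}d_j)$. The number of steps that charge entry $(j,i)$ is thus at most
$$1+\epsilon^{-1}\big(\ln(x_i/\theta_{ji})\big)_+\le1+2a_{ji}d_jx_i/\epsilon^2 .$$
Because $Ax\le\mathbf 1$, these numbers sum to at most $N+2N/\epsilon^2$. ∎

An ordinary priority queue would add a logarithmic factor. We avoid it by allowing early visits and using a simplified radix heap [23].

**Lemma 13.** *Algorithm 2 can be implemented so that (V) holds and it terminates in time $O(N/\epsilon^2)$.*

*Proof.* *Maintaining speeds.* Each of $D_v$, $U_v$, and $y_i$ is driven by a single clock. A node stores these quantities, their speeds, and the clock readings at its last update. It can therefore be brought up to date in constant time.

Row $j$ stores $\sum_i\bar a_{ji}p_i/w_i$, and column $i$ stores $\sum_j\bar a_{ji}p_j$. After a refresh or a step, consider each neighbor joined to the node by an active entry. We bring that neighbor up to date, correct its sum, and visit it before the next move. We also correct $P_{\rm col}$ and $P_{\rm row}$. This work is proportional to the charge in Lemma 12.

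By (4), $x_i\le Nu_i$. An entry whose threshold has exponent $k\ge\log_2(N/\epsilon)$ therefore never becomes active. One initial counting sort by $k$ lists the remaining entries of each column in order of activation.

*Range of the clocks.* Lemma 11 gives $P_{\rm col},P_{\rm row}\le64N^2/\epsilon^2$. From $w\ge\ell$ we get $a_{ji}/w_i\le N/\eta$ and $x_iw_i\ge\epsilon\eta/N$.

For scheduling, measure $t$ in units of $\eta$. At the current speeds, each allowance in (V) then takes time at least $\epsilon^5/(512N^4)$ to exhaust. Call this amount a *tick*. In move 3 we have $\langle w,dy\rangle=P_{\rm col}\,dt\ge dt$, so (4) gives
$$t\le\langle g+\ell,y\rangle\le N\langle g,u\rangle+\eta\le2N\eta/\epsilon^3 .$$
Also $\lambda,\mu\le1$. Hence all clocks stay below $2^L$ ticks, for some $L=O(\log(N/\epsilon))$.

*Alarms.* Give each quantity in (V) an alarm on its clock. Its period is the largest $2^k\le2^L$ ticks over which, at the current speed, the quantity grows by at most its allowance. The alarm rings at subsequent multiples of its period, and each ring causes a visit.

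Whenever a speed or an allowance changes, the node is visited and the period is recomputed. Each move runs to the next ring on its clock, or until $\lambda=\Lambda$. By induction over the moves, (V) and the preceding bounds hold throughout.

An alarm of period $2^L$ never rings. For any other alarm, one full period uses at least half the allowance. The number of rings is therefore at most the number of period computations plus
$$2\sum_vT_v+2\sum_i\int\frac{dy_i}{\epsilon x_i}\le2\sum_vT_v+6\sum_i(k_i+1).$$
By (13) and Lemma 12, the total is $O(N/\epsilon^2)$.

*Finding the next ring.* Suppose a clock reads $s$ ticks. Store an alarm of period $2^k$ in list $h$, where $h\ge k$ is the lowest position at which $s$ has a zero bit. The alarm next rings at the number obtained from $s$ by setting bit $h$ and clearing all lower bits.

The lowest nonempty list thus contains exactly the earliest alarms, and a bit mask locates it in constant time. An alarm in a higher list has $k>h$, so advancing the clock does not change its list. Doubly linked lists give constant-time insertion and deletion. Each ring and each period computation therefore costs $O(1)$. ∎

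*Proof of Theorem 4.* Feasibility and the operation counts follow from Lemmas 11–13. If $g=0$, then (7) shows that the initial point is optimal. We may also assume $1-e^{-\gamma}>87\epsilon$, and hence $\gamma\ge\epsilon$.

By (4) and (7), $0\le\tilde F-F\le\eta\le\epsilon F^*$ on $\mathcal K$. It thus suffices to prove the ratio $1-e^{-\gamma}-86\epsilon$ for $\tilde F$. For the rest of this proof, $F$, $F^*$, $x^*$, and $B$ refer to $\tilde F$. Put
$$W=\langle w,x^*\rangle,\qquad H=\sum_ix_i^*w_iG_i,\qquad Z=B-H .$$
Lemma 11 gives $0\le H\le2\epsilon W$, so $Z\le F(x)$. The quantity $Z$ evolves as follows.

- In move 1, $dZ=W\,d\lambda$.
- In move 2 and at a refresh, $Z$ is unchanged.
- In move 3, $dB=P_{\rm col}\,dt\ge dt$, while $dH\le\sum_jp_j(Ax^*)_j\,dt\le dt$. Hence $Z$ does not decrease.
- At a step, $H$ does not increase. By Lemma 9, $Z$ does not decrease in conditional expectation.

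Both parts of (7), together with $x-y\le3\epsilon x$ and $F(x)\le F^*$, give
$$W\ge\gamma\big(F^*-Z-H-\langle w,x-y\rangle\big)\ge\gamma(F^*-Z)-2\epsilon W-3\epsilon F^* .$$
With $\gamma'=\gamma/(1+2\epsilon)$, move 1 therefore satisfies
$$\frac{dZ}{d\lambda}\ge\gamma'(F^*-Z)-3\epsilon F^*. \tag{15}$$

Consider the first moment at which $\lambda=\epsilon$. At that moment $G_i=U_i$ for every column. Since $w$ is nonincreasing, (6) gives
$$H=\sum_ix_i^*w_iU_i\le\int\sum_jp_j(Ax^*)_j\,dt\le t .$$
On the other hand, $B$ starts nonnegative, so $\mathbb EB\ge\mathbb Et$ at that moment. Hence $\mathbb EZ\ge0$ there.

Now follow $e^{\gamma'\lambda}(F^*-Z)$ from that moment to the end. The number of steps is bounded, so we may sum the conditional expectations. By (15),
$$F^*-\mathbb EZ\le\big(e^{-\gamma'(\Lambda-\epsilon)}+3\epsilon\big)F^*\le(e^{-\gamma}+86\epsilon)F^* .\qquad∎$$

*Proof of Theorem 5.* For $c=0$ take $x=0$ and $\pi=0$. Otherwise run Algorithm 2 with $F=\langle c,\cdot\rangle$, so that $w=c+\ell$ throughout. Put
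$$\pi_j=\frac1{\Lambda-\epsilon}\int p_j\,dt .$$
These integrals can be accumulated at the refreshes.

At termination, $G_i>0$ means $U_i>\Lambda-\epsilon$. By (6), $(A^\top\pi)_i\ge w_i\ge c_i$. In move 3 we have $P_{\rm row}\le1\le P_{\rm col}$, and therefore
$$(\Lambda-\epsilon)\langle\mathbf 1,\pi\rangle\le t\le\langle w,y\rangle\le\langle c,x\rangle+\eta\le(1+\epsilon^2)\langle c,x\rangle .\qquad∎$$

*Proof of Corollary 6.* Answer the $k$th request for coordinate $i$ by the positive part of the mean of $bk^2$ samples. Lemmas 11–13 use only that $w$ decreases from $g+\ell$ and stays above $\ell$, so they remain valid. By (14), the number of samples is
$$O\Big(b\sum_i(1+k_i)^3\Big)=O\Big(b\epsilon^{-3}\sum_ir_i\Big)=O(bN/\epsilon^4).$$

Let $\xi_i$ be the largest absolute error among the answers for coordinate $i$. Then
$$\mathbb E\xi_i^2\le\sum_{k\ge1}\frac{\sigma_i^2}{bk^2}\le\frac{2\sigma_i^2}b .$$
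Put $\Delta=R\|\xi\|_2$. We have $\langle\xi,z\rangle\le\Delta$ on $\mathcal K$, and $\mathbb E\Delta\le R\sigma\sqrt{2/b}$.

On every run, both inequalities in (7) hold with additive error $\Delta$, and $\eta\le\epsilon F^*+\Delta$ when $\gamma\ge\epsilon$. A step changes $B$ by at least the quantity (8) minus $\delta\xi_i$, and these last errors sum to at most $\Delta$. The terms (8) keep their nonnegative conditional means.

Thus (15) gains an error of at most $2\Delta$, and the proof of Theorem 4 loses $O(\mathbb E\Delta)$ in total. If the algorithm stops because the estimated $g$ is zero, the perturbed form of (7) gives $F(x)\ge\gamma F^*-\Delta$, which suffices. ∎

*Proof of Theorem 7.* (a) Take $F(x)=x_i$ for a uniformly random $i$. With $T$ queries, the algorithm finds $i$ with probability at most $T/n$. The runs that see only zeros contribute at most $1/n$ to the expected value. Hence $(T+1)/n\ge\alpha$.

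(b) Suppose the algorithm makes $r-1$ queries, and regard its output as an $r$th query. Put
$$c=\alpha/4,\qquad\delta=c/(3r),\qquad C=\lceil6r^2/c^3\rceil,$$
and suppose that $n\ge C^r$. Choose a uniformly random chain $[n]=S_0\supset S_1\supset\dots\supset S_r$ with $|S_k|=C^{r-k}$ for $k\ge1$.

For $a>0$, let $h_a$ be smooth, concave, and nondecreasing, equal to the identity on $[0,a]$ and constant on $[2a,\infty)$. Writing $x(S)=\sum_{i\in S}x_i$, define
$$F_k(x)=h_1\Big(c\,x(S_0)+x(S_k)+\sum_{l<k}h_\delta\big(x(S_l\setminus S_{l+1})\big)\Big),\qquad F=F_r .$$
The gradient of $F$ is nonnegative and nonincreasing in $x$. The value $F^*$ is at least $1$ and does not depend on the chain. The functions $F$ and $F_k$ agree near any $x$ with $x(S_0)>2/c$ or $x(S_k)<\delta$.

Fix the algorithm's randomness, and answer its $k$th query $x^k$ using $F_k$. Then $x^k$ depends only on $S_1,\dots,S_{k-1}$. Markov's inequality gives
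$$\Pr\big[x^k(S_0)\le2/c\ \text{ and }\ x^k(S_k)\ge\delta\big]\le\frac2{c\delta C}\le\frac cr .$$
With probability at least $1-c$, none of these $r$ events occurs. In that case the run agrees with the run on $F$, and
$$F(x^r)\le c+\delta+2r\delta\le2c .$$
Hence the expected value of the output is at most $3cF^*<\alpha F^*$, a contradiction. Therefore $C^r>n$, which gives $r=\Omega(\log n/\log\log n)$. ∎

## 6. Conclusion

Coordinate methods can reach the ratio $1-1/e-\epsilon$ under coupled constraints with asymptotically fewer partial derivatives than any full-gradient method. Over any compact convex set, $O(n/\epsilon)$ partial derivatives suffice. Under packing constraints the whole computation takes $O(N/\epsilon^2)$ time, and the same bound holds for packing and covering linear programs. We have not determined the optimal dependence on $\epsilon$, with exact or with noisy derivatives. In particular, we leave open whether time $O(N/\epsilon)$ is possible.

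## References

[1] A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause, "Guaranteed non-convex optimization: Submodular maximization over continuous domains," *AISTATS*, 2017.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, 2011.

[3] H. Hassani, M. Soltanolkotabi, and A. Karbasi, "Gradient methods for submodular maximization," *NeurIPS*, 2017.

[4] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," *ICML*, 2022.

[5] C. Chekuri and K. Quanrud, "Submodular function maximization in parallel via the multilinear relaxation," *SODA*, 2019.

[6] A. Ene, H. L. Nguyen, and A. Vladu, "Submodular maximization with matroid and packing constraints in parallel," *STOC*, 2019.

[7] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh, "A Poisson process for submodular maximization," arXiv:2605.03071, 2026.

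[8] T. Terao, "Nearly-linear query algorithm for submodular maximization subject to a matroid constraint," arXiv:2611.05021, 2026.

[9] N. E. Young, "Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs," arXiv:1407.3015, 2014.

[10] C. Koufogiannakis and N. E. Young, "A nearly linear-time PTAS for explicit fractional packing and covering linear programs," *Algorithmica*, vol. 70, 2014.

[11] Z. Allen-Zhu and L. Orecchia, "Nearly linear-time packing and covering LP solvers," *Mathematical Programming*, vol. 175, 2019.

[12] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.

[13] R. Duan and S. Pettie, "Linear-time approximation for maximum weight matching," *Journal of the ACM*, vol. 61, 2014.

[14] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM Journal on Optimization*, vol. 22, 2012.

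[15] Z. Li, M. Zhang, J. Zhu, R. Zheng, Q. Zhang, and Q. Wu, "Stochastic block-coordinate gradient projection algorithms for submodular maximization," *Complexity*, Article ID 2609471, 2018.

[16] M. Minoux, "Accelerated greedy algorithms for maximizing submodular set functions," in *Optimization Techniques*, Springer, 1978.

[17] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters*, vol. 18, 1995.

[18] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[19] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, 2012.

[20] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, 1998.

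[21] E. Balkanski and Y. Singer, "The adaptive complexity of maximizing a submodular function," *STOC*, 2018.

[22] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Mathematics of Operations Research*, vol. 21, 1996.

[23] R. K. Ahuja, K. Mehlhorn, J. B. Orlin, and R. E. Tarjan, "Faster algorithms for the shortest path problem," *Journal of the ACM*, vol. 37, 1990.
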